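# A multilevel ADMM that beats the $O(1/k^2)$ rate for elliptic optimal control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic optimal control problems with $L^1$-control cost and box constraints are considered, discretized by linear finite elements and nodal quadrature. Splitting methods for these problems alternate a linear elliptic solve with a pointwise thresholding. Their known complexity for objective error $\varepsilon$, uniformly in the mesh and in the regularization parameters, is $O(\varepsilon^{-1/2})$. We show that this bound is not optimal. A multilevel alternating direction method of multipliers (ADMM) is proposed, in which a scalar penalty parameter runs through a prescribed cycle. It needs $O(\varepsilon^{-3/8}\log^5(1/\varepsilon))$ iterations, which is the rate $k^{-8/3}$ up to logarithms. The result holds down to errors of order $h^4|\log h|$, includes the case without Tikhonov regularization, and requires no assumption on the desired state or on the active sets. The main tool is a sign-preserving truncation in $H^2$. It is also proved that, on the same problems, the accelerated proximal gradient method and ADMM with a fixed penalty cannot beat $k^{-2}$.

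## 1 Introduction

This paper concerns the sparse optimal control problem

$$
\left\{\begin{aligned}
&\min\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\\
&\ \text{s.t. } Ay=u+y_c\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad a\le u\le b\ \text{ a.e.}
\end{aligned}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^n$ with $n=2$ or $3$, $A$ is a second-order elliptic operator, $y_c,y_d\in L^2(\Omega)$, $-\infty<a<0<b<\infty$, $0\le\alpha\le1$ and $\beta\ge0$. We write $R=b-a$.

Stadler [20] introduced (P) for the placement of control devices, and Wachsmuth and Wachsmuth [23] proved finite element error estimates. Semismooth Newton methods converge superlinearly and, under strict complementarity, independently of the mesh [12, 20]. These results are local, and the Newton matrices change with the iterate. For recent work on preconditioning systems of this kind, see [10].

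First-order methods avoid such matrices. Song, Yu, Wang and Zhang [19] proposed a heterogeneous ADMM whose two subproblems use different inner products. The first subproblem is a block two-by-two system that does not depend on the active sets, and the second is a soft thresholding. For penalties $\sigma\le\alpha/4$ they proved an $o(1/k)$ bound on the best squared KKT residual. The accelerated proximal gradient (APG) method [2, 17] has the rate $O(1/k^2)$, as does the dual method of [18]. For $\alpha>0$, a well-tuned ADMM needs $O(\alpha^{-1/2}\log(1/\varepsilon))$ iterations [4, 8].

The last two rates match the black-box lower bounds of convex optimization [15]. Faster rates are known for conditional gradient methods under structural assumptions on the adjoint state [13]. For unconstrained quadratics and functions with Lipschitz Hessian, eigenvalue decay can be exploited by storing a dominant eigenspace [14], but in the resulting metric the thresholding would no longer be pointwise. Interior point methods based on nested dissection [6] depend logarithmically on the accuracy, but their cost bounds on these meshes are superlinear in the number of unknowns.

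This leaves open the question behind the comparison of ADMM and APG in [19]. Can a method built from the two ADMM subproblems have a better *order* of convergence than APG on (P)? We show that it can. Theorem 4.2 gives objective error $\varepsilon$ after

$$
O\big(\varepsilon^{-3/8}\log^5(1/\varepsilon)\big)
$$

iterations, with a constant independent of $h,\alpha,\beta,y_c$ and $y_d$. All parameters are scalars fixed in advance, and $O(\log(1/\varepsilon))$ vectors are stored. Theorem 5.1 shows that APG and ADMM with a fixed penalty need $\Omega(\varepsilon^{-1/2})$ iterations already for the Poisson equation.

The idea is the following. A block solve can apply a filtered Hessian, in which the curvature at wavelengths larger than $\ell$ is capped. The filtered problem is cheaper to minimize, but its solution has a large low-frequency error. We prove that this error can be removed by shortening the step node by node, and that the required change is small in $L^1$. A proximal step with a large weight therefore suffices to remove it, and such a step is cheap. By duality, the smallness of the change becomes a statement about truncating an $H^2$ function near its zero set.

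Cycling a splitting parameter goes back to Peaceman and Rachford [16], whose analysis is for commuting linear operators. Sign-preserving decompositions were used by Tai [22] for second-order obstacle problems. Our truncation is a quantitative relative of the cut-offs in Hedberg's spectral synthesis theorem [11].

The paper is organized as follows. Section 2 describes the discretization and ADMM with a fixed penalty. Section 3 proves the truncation estimates. Section 4 introduces the multilevel ADMM and establishes its complexity. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Finite element approximation and ADMM with a fixed penalty

**Assumption 2.1.** $\Omega$ is a bounded convex polygon or polyhedron. The operator is $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$, where $(a_{ij})$ is symmetric, Lipschitz continuous and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$. The triangulations are shape regular, with mesh size $h$.

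Throughout, $C$ denotes constants that depend only on $\Omega$, $A$ and the shape regularity. In Theorem 4.2 they also depend on a fixed damping factor $t$.

Let $S=A^{-1}$, and let $S_h$ be its piecewise linear Galerkin approximation. Both are self-adjoint on $L^2(\Omega)$, and $\|S_h\|\le\|S\|$. By elliptic regularity [9] and the Aubin–Nitsche lemma [5],

$$
\|Sy\|_{H^2}\le C\|y\|_{L^2},\qquad \|(S-S_h)y\|_{L^2}\le Ch^2\|y\|_{L^2}.\tag{2.1}
$$

Let $\phi_1,\dots,\phi_N$ be the nodal basis functions of the interior nodes. Let $K$ and $M$ be the stiffness and mass matrices, and let $W=\operatorname{diag}(W_i)$ with $W_i=\int\phi_i$. On $\mathbb R^N$ we always use

$$
\langle u,v\rangle=u^TWv,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_H^2=\langle Hu,u\rangle .
$$

Gradients, subdifferentials and the order $\preceq$ refer to this inner product. Put $B=W^{-1}M$, so that $\|u\|_B^2=u^TMu$. By [24], $(n+2)^{-1}I\preceq B\preceq I$.

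Write $I_hu=\sum_iu_i\phi_i$. The adjoint of $I_h$ is the quasi-interpolation operator [3]

$$
\pi_i(w)=W_i^{-1}\int_\Omega w\phi_i\,dx,\qquad\text{which satisfies }\|\pi w\|\le\|w\|_{L^2}.
$$

Up to an additive constant, the discrete problem of [19] is

$$
\min_u\ F(u)=f(u)+g(u),\tag{P$_h$}
$$

where, with $U=[a,b]^N$ and its indicator function $\delta_U$,

$$
f(u)=\tfrac12\|S_h(I_hu+y_c)-y_d\|_{L^2}^2+\tfrac\alpha4\|u\|_B^2,\qquad
g(u)=\tfrac\alpha4\|u\|^2+\beta\sum_iW_i|u_i|+\delta_U(u).
$$

The Hessian of $f$ is $Q+\frac\alpha2B$, where

$$
Q=\pi S_h^2I_h=BP,\qquad P=(K^{-1}M)^2 .
$$

With $L=\|S\|^2+1$ we have $Q+\frac\alpha2B\preceq LB$. For $\ell>0$ define the filtered Hessian

$$
Q_\ell=(Q^{-1}+\ell^{-4}B^{-1})^{-1}.\tag{2.2}
$$

It increases with $\ell$ and satisfies $Q_\ell\preceq Q$ and $Q_\ell\preceq\ell^4B$.

Our building block is ADMM for the proximal problem

$$
\min_u\ \tilde f(u)+g(u)+\tfrac\theta2\|u-x\|^2 .\tag{2.3}
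$$

Here $x\in U$, and $\tilde f$ is a quadratic with Hessian $0\preceq H\preceq\tilde LB$.

**Algorithm 1** (ADMM for (2.3)). Given $z^0,\lambda^0$ and $\sigma>0$, for $k=0,1,\dots$:

- **Step 1.** Compute $u^{k+1}=\arg\min_u\ \tilde f(u)+\langle B\lambda^k,u\rangle+\frac\sigma2\|u-z^k\|_B^2$, and put $\hat\lambda^{k+1}=\lambda^k+\sigma(u^{k+1}-z^k)$.
- **Step 2.** Compute $z^{k+1}=\arg\min_z\ g(z)+\frac\theta2\|z-x\|^2-\langle B\hat\lambda^{k+1},z\rangle+\frac\sigma2\|z-z^k\|^2$.
- **Step 3.** Put $\lambda^{k+1}=\lambda^k+\sigma(u^{k+1}-z^{k+1})$.

As in [19], Step 1 uses the mass matrix and Step 2 the lumped mass matrix. The difference is that the part $W-M$ of the second penalty is centred at $z^k$ instead of $u^{k+1}$. This makes Algorithm 1 a semi-proximal ADMM [7] and removes the restriction on $\sigma$. The following rate is of a known type [4, 8]. We include the short proof.

**Lemma 2.2.** *Let $0<\theta\le\tilde L$, $\sigma=(\theta\tilde L)^{1/2}$, $z^0=x$ and $\lambda^0=-B^{-1}\nabla\tilde f(x)$. Then there is $\varrho\in\partial(\tilde f+g)(z^{k+1})+\theta(z^{k+1}-x)$ with*

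$$
\|\varrho\|\le 8|\Omega|^{1/2}R\,\frac{\tilde L^2}{\sigma}\Big(1+2\sqrt{\theta/\tilde L}\Big)^{-k/2}.
$$

*Proof.* Let $z,\lambda,u^+,\hat\lambda,z^+,\lambda^+$ denote the quantities of one iteration minus their values at the KKT point. Put $\Delta z=z^+-z$ and $\Delta\lambda=\lambda^+-\lambda$. Step 1 gives $B\hat\lambda=-Hu^+$. This identity and strong monotonicity in Step 2 give

$$
-\langle B\hat\lambda,u^+\rangle\ge\tilde L^{-1}\|\hat\lambda\|_B^2,\qquad
\langle B\hat\lambda-\sigma\Delta z,z^+\rangle\ge\theta\|z^+\|^2 .
$$

Add these inequalities, and use $u^+-z^+=\Delta\lambda/\sigma$ and $\hat\lambda=\lambda^++\sigma\Delta z$. For $\Phi=\sigma\|z\|^2+\sigma^{-1}\|\lambda\|_B^2$ we obtain

$$
\begin{aligned}
\Phi-\Phi^+&\ge2\theta\|z^+\|^2+\tfrac2{\tilde L}\|\hat\lambda\|_B^2+\sigma\|\Delta z\|^2+2\langle B\Delta z,\Delta\lambda\rangle+\tfrac1\sigma\|\Delta\lambda\|_B^2\\
&\ge2\theta\|z^+\|^2+\tfrac2{\tilde L}\|\hat\lambda\|_B^2+\tfrac1\sigma\|\hat\lambda-\lambda\|_B^2
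\ \ge\ 2\theta\|z^+\|^2+\frac{\|\lambda\|_B^2}{\tilde L/2+\sigma}.
\end{aligned}\tag{2.4}
$$

Hence $\Psi=\Phi+2\theta\|z\|^2$ satisfies $\Psi^+\le\Psi/(1+2(\theta/\tilde L)^{1/2})$. Its initial value is at most $4|\Omega|R^2\tilde L^2/\sigma$. By the optimality conditions of Steps 1 and 2, we may take $\varrho=-H\Delta\lambda/\sigma-\sigma\Delta z$. Its norm is at most $4\tilde L(\Psi/\sigma)^{1/2}$. $\square$

Inequality (2.4) holds for all $\sigma>0$ and $\theta\ge0$, and also for the difference of two runs. In particular, one iteration is nonexpansive in the norm $\Phi^{1/2}$.

## 3 A sign-preserving truncation

We want to split an adjoint state into two parts of the same sign. One part should vanish where the adjoint state is small. The other should be small in $L^2$ and bounded in $H^2$. Composing with a scalar cut-off does not achieve this, because the $H^2$ norm blows up at transversal zeros. Such zeros will instead be treated as an $L^1$ error, by means of the following lemma.

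**Lemma 3.1.** *If $w\in H^2(\mathbb R^n)$ has compact support and $s>0$, then*

$$
\int_{\{|w|\le s|\nabla w|\}}|\nabla w|\,dx\le Cs\int_{\mathbb R^n}|D^2w|\,dx .
$$

*Proof.* For $\delta>0$ put $X=(w^2+s^2|\nabla w|^2+\delta^2)^{1/2}$. The field $w\nabla w/X$ lies in $H^1$ and has compact support. Its divergence is

$$
\frac{|\nabla w|^2(X^2-w^2)}{X^3}+\frac{w\Delta w}{X}-\frac{s^2w\,\nabla w\cdot D^2w\nabla w}{X^3}.
$$

The last two terms are bounded by $C|D^2w|$. Integration gives $\int s^2|\nabla w|^4X^{-3}\le C\int|D^2w|$. Let $\delta\to0$, and note that then $X\le\sqrt2\,s|\nabla w|$ on the set in question. $\square$

**Lemma 3.2.** *Let $w\in H^2(\Omega)$, let $E>0$ satisfy $E\ge\|w\|_{H^2}$, and let $r,\ell>0$. Put $Z=\{x\in\bar\Omega:|w(x)|\le r\ell E\}$. There is a smooth function $\chi:\bar\Omega\to[0,1]$ such that*

$$
\|(1-\chi)w\|_{H^2}+\ell^{-2}\|(1-\chi)w\|_{L^2}\le CE,\tag{3.1}
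$$

$$
\int_{\{x\in\Omega:\ \operatorname{dist}(x,Z)\le2r\}}\chi|w|\,dx\le Cr^2E.\tag{3.2}
$$

*Proof.* Extend $w$ to $\mathbb R^n$, with support in a fixed ball and $H^2$ norm at most $CE$. It is continuous because $n\le3$. Put $T=\ell E$ and enlarge $Z$ to $\{x\in\mathbb R^n:|w(x)|\le rT\}$. With the Hardy–Littlewood maximal operator $\mathcal M$, define

$$
G=E+\big(\mathcal M|D^2w|^{7/4}\big)^{4/7}.
$$

Then $\mathcal M|D^2w|\le G$, and the maximal theorem in $L^{8/7}$ gives $\|G\|_{L^2(\Omega)}\le CE$.

*Step 1: a local slope.* Take the regularized distance [21, Ch. VI, Theorem 2] to $Z\times\{0\}\subset\mathbb R^{n+1}$ and evaluate it at $(x,r)$. This gives a smooth function $\rho$ with

$$
C^{-1}\rho\le r+\operatorname{dist}(\cdot,Z)\le C\rho,\qquad|\nabla\rho|+\rho|D^2\rho|\le C.
$$

Let $\kappa(z)=c_n(1+|z|^2)^{-n-2}$ have integral one, and set

$$
\tilde\mu(x,s)=\int\kappa(z)\,|\nabla w|(x-sz)\,dz+sE,\qquad\mu(x)=\tilde\mu(x,\rho(x)).
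$$

We claim that, almost everywhere,

$$
|\nabla\mu|+\rho|D^2\mu|\le C\min\{\mu/\rho,\,G\},\tag{3.3}
$$

$$
\big||\nabla w|-\mu\big|\le C\rho G,\tag{3.4}
$$

$$
|w|\le rT+C(\rho\mu+\rho^2G).\tag{3.5}
$$

Derivatives of order $j\le2$ of the kernel $s^{-n}\kappa(x/s)$ with respect to $(x,s)$ are bounded by $Cs^{-j}$ times the kernel. Hence $|D^j\tilde\mu|\le Cs^{-j}\tilde\mu$.

Alternatively, the first derivative can be placed on $|\nabla w|\in H^1$, whose gradient is bounded by $|D^2w|$. This produces convolutions with dilates of $\kappa(z)$ and $z\kappa(z)$, and the second derivative can be placed on these kernels. All resulting kernels have integrable, radially decreasing majorants. Hence $|D^j\tilde\mu|\le Cs^{1-j}G$ for $j=1,2$. The chain rule now gives (3.3), and integrating $\partial_s\tilde\mu$ from $0$ to $\rho(x)$ gives (3.4).

For (3.5), take a ball $D$ with centre $x$ and radius $C\rho(x)$ that meets $Z$. Subtract from $w$ the affine function with the same mean value and mean gradient on $D$. The Poincaré inequality and the embedding $W^{2,7/4}\subset C^0$, valid for $n\le3$, give

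$$
\operatorname{osc}_Dw\le\frac{C\rho}{|D|}\int_D|\nabla w|+C\rho^2\Big(\frac1{|D|}\int_D|D^2w|^{7/4}\Big)^{4/7}\le C(\rho\mu+\rho^2G).
$$

*Step 2: proof of (3.1).* Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Define $\chi=\eta(\mu/T)$.

Where $\chi<1$, we have $\rho E\le\mu<2T$ and so $\rho<2\ell$. There (3.4) and (3.5) give

$$
|\nabla w|+|w|/\rho\le C(T+\rho G).\tag{3.6}
$$

In particular $|(1-\chi)w|\le C\ell^2G$, which proves the $L^2$ bound.

The derivatives of $\chi$ vanish unless $T<\mu<2T$. On that set, (3.3) gives

$$
|\nabla\chi|+\rho|D^2\chi|\le C\min\{1/\rho,\,G/T\}.
$$

Multiplying by (3.6) yields $|\nabla\chi||\nabla w|+|D^2\chi||w|\le CG$. Thus $\|D^2((1-\chi)w)\|_{L^2}\le CE$. Since $|(1-\chi)w|\le|w|$, estimate (3.1) follows.

*Step 3: proof of (3.2).* Suppose that $\operatorname{dist}(x,Z)\le2r$ and $\chi(x)>0$. Then $\rho\le Cr$ and $T<\mu$, so

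$$
|w|\le C(r\mu+r^2G),\qquad\big||\nabla w|-\mu\big|\le C_1rG.
$$

If $\mu\le2C_1rG$, then $|w|\le Cr^2G$. Otherwise $\mu\le2|\nabla w|$, and therefore $|w|\le C_2r|\nabla w|$. By Lemma 3.1, the integral in (3.2) is at most

$$
Cr^2\int_\Omega G+C_2r\int_{\{|w|\le C_2r|\nabla w|\}}|\nabla w|\le Cr^2E.\qquad\square
$$

We now transfer the result to the mesh. Products of vectors are taken componentwise.

**Proposition 3.3.** *Let $h\le r\le\ell$ and $q\in\mathbb R^N$, and let $E>0$ satisfy $E\ge\|q\|_{Q^{-1}}$. There is $\xi\in[0,1]^N$ such that $|q_i|\ge r\ell E$ whenever $\xi_i\ne0$, and*

$$
|\langle(1-\xi)q,e\rangle|\le CE\big(\|e\|_{Q_\ell}+r^2\|e\|_\infty\big)\qquad\text{for all }e\in\mathbb R^N.\tag{3.7}
$$

*Proof.* Put $y=S_hI_hQ^{-1}q$. Then $q=\pi S_hy$ and $\|y\|_{L^2}=\|q\|_{Q^{-1}}\le E$. By (2.1), the function $w=Sy$ satisfies

$$
\|w\|_{H^2}\le C_3E,\qquad\|q-\pi w\|\le Ch^2E,
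$$

where we may assume $C_3\ge2$. Apply Lemma 3.2 with $C_3E$ in place of $E$, and put $\zeta=(1-\chi)w\in H^2\cap H_0^1$.

Call a node $i$ *regular* if $\operatorname{supp}\phi_i$ does not meet $Z$ and $|q_i-\pi_i(w)|\le|\pi_i(w)|/2$. Put $\xi_i=\pi_i(\chi w)/\pi_i(w)$ at regular nodes and $\xi_i=0$ at the others. If $\operatorname{supp}\phi_i$ misses $Z$, then $w$ has one sign there and $|w|>2r\ell E$. Hence $\xi_i\in[0,1]$, and $|q_i|\ge r\ell E$ at regular nodes.

Consider the defect $d=(1-\xi)q-\pi\zeta$. At a regular node, $d_i=(1-\xi_i)(q_i-\pi_i(w))$. At every other node, $d_i=q_i-\pi_i(w)+\pi_i(\chi w)$, and there are two cases.

- If $\operatorname{supp}\phi_i$ misses $Z$, then $|\pi_i(\chi w)|\le|\pi_i(w)|\le2|q_i-\pi_i(w)|$.
- If $\operatorname{supp}\phi_i$ meets $Z$, then it lies within distance $2h\le2r$ of $Z$.

Using $\sum_i\phi_i\le1$ and (3.2), we obtain

$$
\sum_iW_i|d_i|\le3|\Omega|^{1/2}\|q-\pi w\|+Cr^2E\le Cr^2E.
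$$

Finally, put $q'=\pi S_hA\zeta$. Since $\langle q',e\rangle\le\|A\zeta\|_{L^2}\|e\|_Q$, estimates (2.1) and (3.1) give

$$
\|q'\|_{Q^{-1}}\le CE,\qquad\|q'-\pi\zeta\|\le Ch^2E,\qquad\|q'\|\le C\ell^2E.
$$

Thus $\|q'\|_{Q_\ell^{-1}}\le CE$ by (2.2). The decomposition $(1-\xi)q=q'+(\pi\zeta-q')+d$ proves (3.7). $\square$

## 4 A multilevel ADMM for the discretized problem

### 4.1 The algorithm

Fix a damping factor $t\in(0,\frac12]$ and a tolerance $\epsilon\in(0,\frac12]$. Put

$$
r=\epsilon^{1/4},\qquad m=\lceil t^{-1}\log(1/\epsilon)\rceil\ge2,\qquad\ell_j=m^jr,
$$

and let $J$ be the least integer with $\ell_J\ge1$. The Hessians of the levels and their bounds are

$$
H_j=Q_{\ell_j},\quad L_j=\ell_j^4\quad(0\le j<J),\qquad H_J=Q+\tfrac\alpha2B,\quad L_J=L.
$$

For $1\le j\le J$, the proximal weights, penalties and iteration counts are

$$
\theta_j=\frac{r^3\ell_{j-1}}{2m^2},\qquad\sigma_j=(\theta_jL_j)^{1/2},\qquad k_j=\big\lceil C_0(L_j/\theta_j)^{1/2}\log(1/\epsilon)\big\rceil .
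$$

The constant $C_0$ is fixed in Section 4.2.

A *problem of level $j$* is the minimization of $\tilde F=\tilde f+g$, where $\tilde f$ is a quadratic with Hessian $H_j$. It is specified by a point $x\in U$ and the gradient $\nabla\tilde f(x)$.

**Algorithm 2** (multilevel ADMM, $\mathrm{ML}_j(\tilde f,x)$).

- **Step 1.** Compute $x_0=\arg\min_z\ g(z)+\langle\nabla\tilde f(x),z\rangle+\frac{L_j}2\|z-x\|^2$. If $j=0$, return $x_0$. Otherwise set $i=0$.
- **Step 2.** Apply $k_j$ iterations of Algorithm 1 with centre $x_i$, weight $\theta_j$ and penalty $\sigma_j$, initialized as in Lemma 2.2. Let $u_i$ be the last $z$-iterate. If $i=m$, return $u_i$.
- **Step 3.** Compute $v_i=\mathrm{ML}_{j-1}(f^\flat,u_i)$, where
$$
f^\flat(z)=\tilde f(u_i)+\langle\nabla\tilde f(u_i),z-u_i\rangle+\tfrac12\|z-u_i\|_{H_{j-1}}^2 .
$$
- **Step 4.** Put $x_{i+1}=u_i+t(v_i-u_i)$, increase $i$ by one and go to Step 2.

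Problem (P$_h$) is solved by the call $\mathrm{ML}_J(f,0)$. All points $x_i,u_i,v_i$ lie in $U$. Up to logarithmic factors, the penalties range from $\epsilon$ to $\epsilon^{3/8}$. The truncation of Section 3 is used only in the analysis and is never computed.

### 4.2 Convergence results

We have $\epsilon/(2m^2)\le\theta_j\le L_j\le L$. By Lemma 2.2, we can therefore fix $C_0$ so that Step 2 always produces a vector

$$
\varrho\in\partial\tilde F(u_i)+\theta_j(u_i-x_i)\quad\text{with}\quad\|\varrho\|\le R\epsilon.\tag{4.1}
$$

The next proposition says that one cycle contracts the error by a fixed factor, although on the top level the proximal weight is about $\epsilon^{3/4}$, far larger than $\epsilon$.

**Proposition 4.1.** *There is $t_0\in(0,\frac12]$, depending only on $\Omega$, $A$ and the shape regularity, with the following property. Let $t\le t_0$ and $h\le r$. Consider a cycle on a level $j\ge1$, and suppose that $v_i$ minimizes $F^\flat=f^\flat+g$ up to an error $\eta$. Then*

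$$
\tilde F(u_{i+1})-\min\tilde F\le(1-t)\big(\tilde F(u_i)-\min\tilde F\big)+t\eta+CR^2\epsilon.\tag{4.2}
$$

*Proof.* Write $u=u_i$, $u^+=u_{i+1}$, $e=v_i-u_i$, $\ell=\ell_{j-1}$ and $\theta=\theta_j$. Nodes are indexed by $\nu$ in this proof. Note that $\|e\|_\infty\le R$.

Split $H_j=Q'+H'$, with $Q'=Q_{\ell_j}$ for $j<J$ and $Q'=Q$ for $j=J$. In both cases

$$
Q_\ell\preceq Q'\preceq Q,\qquad Q'\preceq L(m\ell)^4I,\qquad0\preceq H'\preceq\tfrac\alpha2I.\tag{4.3}
$$

Define the separable function

$$
\varphi(s)=g(u+s)-g(u)+\langle\nabla\tilde f(u),s\rangle=\sum_\nu W_\nu\varphi_\nu(s_\nu).
$$

Each $\varphi_\nu$ vanishes at zero and is convex with modulus $\alpha/2$. Since $F^\flat\le\tilde F$, the hypothesis on $v_i$ gives

$$
\varphi(e)+\tfrac12\|e\|_{Q_\ell}^2\le\min\tilde F-\tilde F(u)+\eta.\tag{4.4}
$$

From (4.1) at $u$ we have

$$
\varphi_\nu(e_\nu)\ge-(\theta R+|\varrho_\nu|)\,|e_\nu|.\tag{4.5}
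$$

*Step 1: dualization.* Let $\bar s$ minimize $\tilde F(u+s)+\frac\theta2\|s-te\|^2$, and put $q=Q'\bar s$. The optimality condition shows that $\bar s$ also minimizes

$$
\Theta(s)=\varphi(s)+\tfrac12\|s\|_{H'}^2+\langle q,s\rangle+\tfrac\theta2\|s-te\|^2 .
$$

By (4.1), the point $u^+$ solves the proximal problem with centre $u+te$ up to an error $|\Omega|^{1/2}R^2\epsilon$. Consequently

$$
\tilde F(u^+)-\tilde F(u)\le\min\Theta-\tfrac12\|\bar s\|_{Q'}^2+CR^2\epsilon.\tag{4.6}
$$

Put $E=\|\bar s\|_{Q'}+Rr^2$. By (4.3), $\|q\|_{Q^{-1}}\le E$ and $\|q\|\le C(m\ell)^2E$. Hence $\|q\|_{Q_\ell^{-1}}\le Cm^2E$. Let $\xi$ be given by Proposition 3.3, and abbreviate

$$
Y=E\big(\|e\|_{Q_\ell}+Rr^2\big).
$$

Then (3.7) and $|\langle q,e\rangle|\le Cm^2Y$ give

$$
|\langle(1-\xi)q,e\rangle|\le CY,\qquad|\langle\xi q,e\rangle|\le Cm^2Y.\tag{4.7}
$$

*Step 2: shortening the step.* Put $\omega_\nu=\xi_\nu$ if $q_\nu e_\nu>0$, and $\omega_\nu=0$ otherwise. We test $\Theta$ with $s=t(1-\omega)e$. Set

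$$
\Gamma=\sum_\nu W_\nu\xi_\nu\max\{-q_\nu e_\nu,0\}\ge0,\qquad V=\sum_\nu W_\nu\omega_\nu|e_\nu| .
$$

Then $\langle\omega q,e\rangle=\langle\xi q,e\rangle+\Gamma$, and so

$$
\langle q,s\rangle=t\big(\langle(1-\xi)q,e\rangle-\Gamma\big)\le t(CY-\Gamma).\tag{4.8}
$$

Where $\omega_\nu\ne0$ we have $|q_\nu|\ge r\ell E\ge Rr^3\ell=2m^2\theta R$. Together with (4.7), this bounds the $L^1$ size of the change:

$$
2\theta RV\le m^{-2}\langle\omega q,e\rangle\le CY+\Gamma.\tag{4.9}
$$

For $0\le\tau\le\frac12$, convexity with modulus $\alpha/2$ gives $\varphi_\nu(\tau e_\nu)+\frac\alpha4\tau^2e_\nu^2\le\tau\varphi_\nu(e_\nu)$. We apply this with $\tau=t(1-\omega_\nu)$ and use (4.3) and (4.5):

$$
\varphi(s)+\tfrac12\|s\|_{H'}^2\le t\big(\varphi(e)+\theta RV+CR^2\epsilon\big).
$$

Moreover, $\frac\theta2\|s-te\|^2\le t\theta RV$. We add these two bounds to (4.8) and insert (4.9). The terms $\Gamma$ cancel, and we obtain

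$$
\min\Theta\le t\big(\varphi(e)+CY+CR^2\epsilon\big).
$$

*Step 3: conclusion.* Since $r^4=\epsilon$, Young's inequality gives

$$
CY\le\tfrac12\|e\|_{Q_\ell}^2+C_4\big(\|\bar s\|_{Q'}^2+R^2\epsilon\big),
$$

where $C_4\ge1$ is independent of $t$ and $m$. By (4.4) and (4.6),

$$
\tilde F(u^+)-\tilde F(u)\le t\big(\min\tilde F-\tilde F(u)+\eta\big)+\big(C_4t-\tfrac12\big)\|\bar s\|_{Q'}^2+CR^2\epsilon .
$$

The choice $t_0=1/(2C_4)$ proves (4.2). $\square$

We can now state the main result.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and fix $t\in(0,t_0]$. Let $h^4\le\epsilon\le\frac12$. Then $u=\mathrm{ML}_J(f,0)$ is feasible and satisfies*

$$
F(u)-\min F\le CR^2\,\epsilon\log(1/\epsilon).
$$

*The total number of ADMM iterations, gradient evaluations and further thresholding steps is at most*

$$
C\,\epsilon^{-3/8}\log^{9/2}(1/\epsilon).
$$

*The constants do not depend on $h,\alpha,\beta,a,b,y_c$ or $y_d$.*

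*Proof.* Let $\eta_j$ be the supremum of the objective error of $\mathrm{ML}_j$ over all problems of level $j$ and all starting points in $U$.

Step 1 is a proximal gradient step and $H_j\preceq L_jI$. Hence $\tilde F(x_0)\le\tilde F(z)+\frac{L_j}2\|z-x\|^2$ for every $z$, and the error of $x_0$ is at most $\frac12L_j|\Omega|R^2$. Since $L_0=\epsilon$, this gives $\eta_0\le CR^2\epsilon$. For $j\ge1$, it follows with (4.1) that the error of $u_0$ is at most $CR^2$.

Apply (4.2) $m$ times and use $(1-t)^m\le\epsilon$:

$$
\eta_j\le CR^2(1-t)^m+\eta_{j-1}+Ct^{-1}R^2\epsilon\le\eta_{j-1}+CR^2\epsilon .
$$

Since $J\le C\log(1/\epsilon)$, the error bound follows.

Level $j$ is called $m^{J-j}$ times. For $j\ge1$, each call runs Algorithm 1 exactly $m+1$ times. For $1\le j<J$ we have $\ell_j\le m^{-(J-1-j)}$, and so

$$
(L_j/\theta_j)^{1/2}=\sqrt2\,(m\ell_j/r)^{3/2}\le\sqrt2\,(m/r)^{3/2}m^{-3(J-1-j)/2}.
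$$

On the top level, $\ell_{J-1}\ge1/m$ gives $(L_J/\theta_J)^{1/2}\le C(m/r)^{3/2}$. The number of ADMM iterations is therefore at most

$$
C\log(1/\epsilon)\,r^{-3/2}\Big(m^{5/2}+m^{7/2}\sum_{i\ge0}m^{-i/2}\Big)\le C\epsilon^{-3/8}\log^{9/2}(1/\epsilon).
$$

For each run of Algorithm 1 there is a bounded number of the remaining operations. $\square$

Choosing $\epsilon$ of order $\varepsilon/\log(1/\varepsilon)$ gives the form announced in the introduction.

**Corollary 4.3.** *Let $h\le\frac12$ and $Ch^4|\log h|\le\varepsilon\le\frac12$. After $O(\varepsilon^{-3/8}\log^5(1/\varepsilon))$ iterations, Algorithm 2 returns $u\in U$ with*

$$
\tfrac12\|S_hI_h(u-u^*)\|_{L^2}^2+\tfrac\alpha2\|I_h(u-u^*)\|_{L^2}^2\le F(u)-F(u^*)\le R^2\varepsilon,
$$

*where $u^*$ solves* (P$_h$).

The first inequality is the strong convexity of $F$. In particular, on fine meshes a fixed $L^2$ accuracy of the control costs $\alpha^{-3/8}$ iterations up to logarithms, compared with the classical $\alpha^{-1/2}$.

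**Remark 4.4.** The proofs use only that $g$ is closed, separable and convex with modulus $\alpha/2$, and that each component has a domain of length at most $R$. They therefore also cover variable bounds, weighted $L^1$ costs and controls supported in a subdomain.

### 4.3 Numerical computation of the subproblems

Let $\Pi_{[a,b]}$ be the projection onto $[a,b]$, and let $\operatorname{soft}(v,\beta)=\operatorname{sgn}(v)\max\{|v|-\beta,0\}$. Step 2 of Algorithm 1 has the closed form

$$
z^{k+1}=\Pi_{[a,b]}\left(\frac{\operatorname{soft}(\sigma z^k+\theta x+W^{-1}M\hat\lambda^{k+1},\ \beta)}{\sigma+\theta+\alpha/2}\right).
$$

Step 1 of Algorithm 2 has the same form.

For the linear steps, write $Q_\ell=BP_\ell$ and put $\gamma=\sigma\ell^4/(\sigma+\ell^4)$. Then

$$
P_\ell=\ell^4I-\ell^8(P+\ell^4I)^{-1},\qquad
(P_\ell+\sigma I)^{-1}=\frac{I+(\ell^4-\gamma)(P+\gamma I)^{-1}}{\sigma+\ell^4}.
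$$

On the top level, Step 1 of Algorithm 1 requires $(P+\gamma I)^{-1}$ with $\gamma=\sigma+\alpha/2$, and a gradient costs one state solve and one adjoint solve. Every other linear step also reduces to one equation $(P+\gamma I)u=v$ with a scalar $\gamma>0$, that is,

$$
\begin{bmatrix}\gamma^{-1}M&K\\-K&M\end{bmatrix}\begin{bmatrix}y\\u\end{bmatrix}=\begin{bmatrix}\gamma^{-1}Kv\\0\end{bmatrix}.
$$

This is the block system of [19], for which preconditioners robust in $h$ and $\gamma$ are available [1]. Only $O(J)$ values of $\gamma$ occur, and $O(1)$ vectors are stored on each level. If one stores $B^{-1}\nabla\tilde f$ in place of $\nabla\tilde f$, no mass matrix has to be inverted.

## 5 Algorithms for comparison

Black-box lower bounds do not apply to a particular differential operator, so we prove lower bounds directly on (P$_h$). Let $\Omega=(0,1)^n$, $A=-\Delta$, $\alpha=0$, $y_c=0$ and $b=-a=1$. We consider two methods.

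1. **APG.** Put $u^0=u^{-1}=0$, $v^i=u^i+\tau_i(u^i-u^{i-1})$ and $u^{i+1}=\operatorname{prox}_{g/L'}(v^i-\nabla f(v^i)/L')$. Here $L'\ge\|Q\|$ is fixed and the $\tau_i\in[0,1]$ are arbitrary, so restarts are allowed.
2. **ADMM.** Algorithm 1 is applied with $\tilde f=f$, $\theta=0$, $z^0=\lambda^0=0$ and a fixed $\sigma>0$, which may depend on $h$ and on the number of iterations. The output is $z^k$.

**Theorem 5.1.** *There is $c>0$ such that the following holds for every $k\ge1$, all sufficiently small $h$ (depending on $k$), and each of these methods. For some $\beta\in[0,1]$ and some $y_d$ with $\|y_d\|_{L^2}\le1$, the objective error after $k$ iterations is at least $c/k^2$.*

*Proof.* Let $\psi_j$ be the nodal vector of $\prod_{i=1}^n\sin(j\pi x_i)$. This product is an eigenfunction of $S^2$, with eigenvalue $\nu_j=(n\pi^2j^2)^{-2}$ and squared norm $2^{-n}$. Take $y_d=S_hI_h\psi_j$. For small $h$,

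$$
2^{-n-2}\nu_j\le f(0)\le\nu_j,\qquad\|\nabla f(0)\|\le\nu_j .
$$

If $\beta=0$, then $\min F=0$, and convexity gives

$$
F(u)-\min F\ge\nu_j\big(2^{-n-2}-\|u\|\big).\tag{5.1}
$$

Since $\nu_j/\nu_{j+1}\le16$, for any small $c_1>0$ we can choose $j$ with $c_1/(16k^2)\le\nu_j\le c_1/k^2$.

*APG.* The proximal gradient inequality [2, Lemma 2.3] gives

$$
F(u^{i+1})+\tfrac{L'}2\|u^{i+1}-u^i\|^2\le F(u^i)+\tfrac{L'}2\|v^i-u^i\|^2 .
$$

Since $\tau_i\le1$, induction shows that every step has length at most $(2F(0)/L')^{1/2}$. For small $h$, $L'$ is bounded below by a positive constant. Hence $\|u^k\|\le Ck\nu_j^{1/2}\le Cc_1^{1/2}$, and (5.1) proves the claim for small $c_1$.

*ADMM.* The first iteration satisfies $\|z^1\|\le\|u^1\|_B$ and $\|\lambda^1\|_B\le2\sigma\|u^1\|_B$. By the nonexpansiveness noted after Lemma 2.2,

$$
\|z^{i+1}-z^i\|+\sigma^{-1}\|\lambda^{i+1}-\lambda^i\|_B\le4\|u^1\|_B\qquad\text{for all }i.\tag{5.2}
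$$

First take $j=1$ and $\beta=2^{-n-3}\nu_1$. Then $F(0)-\min F\ge F(0)-F(\psi_1)\ge\beta$. Comparing $u^1$ with $\psi_1$ in Step 1 gives $\|u^1\|_B\le1$. By Step 2, the vector $p=B\hat\lambda^k-\sigma(z^k-z^{k-1})$ lies in $\partial g(z^k)$, and (5.2) gives $\|p\|\le Ck\sigma$. At nodes where $z^k\ne0$ we have $|p|\ge\beta$, so $\|z^k\|\le\|p\|/\beta\le Ck\sigma$. Thus

$$
F(z^k)-\min F\ge\beta-Ck\sigma\ge\beta/2\qquad\text{if }\sigma\le c_2/k,
$$

for a suitable constant $c_2>0$.

If $\sigma>c_2/k$, use the example with $\beta=0$. Step 1 gives $\|u^1\|_B\le C\nu_j/\sigma$. By (5.2), $\|z^k\|\le Ck\nu_j/\sigma\le Cc_1/c_2$. For small $c_1$, (5.1) completes the proof. $\square$

## 6 Concluding remarks

We have shown that the two subproblems of ADMM suffice to solve sparse elliptic control problems at the rate $k^{-8/3}$, up to logarithms, uniformly in the mesh, the regularization parameters and the data. APG and ADMM with a fixed penalty cannot beat $k^{-2}$ on the same problems. The gain comes from combining the pointwise bounds on the control with the $H^2$ regularity of adjoint states.

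The result is an asymptotic iteration bound with exact linear solves. We have not computed $t_0$, optimized the logarithms, or tested the method numerically. Nor do we prove that the exponent $3/8$ is optimal. The following heuristic suggests that it is the limit of this approach. A control error made of two adjacent layers of width $\epsilon^{1/4}$ and opposite signs has tracking energy of order $\epsilon$, much of it at low frequencies, and squared $L^2$ norm of order $\epsilon^{1/4}$. A proximal step removes it only if its weight is at most of order $\epsilon^{3/4}$, which is the weight used on the top level.

## References

1. Z.-Z. Bai, M. Benzi, F. Chen, Z.-Q. Wang: Preconditioned MHSS iteration methods for a class of block two-by-two linear systems with applications to distributed control problems. IMA J. Numer. Anal. 33 (2013).
2. A. Beck, M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
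3. C. Carstensen: Quasi-interpolation and a posteriori error analysis in finite element methods. M2AN 33 (1999).
4. A. Chambolle, T. Pock: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40 (2011).
5. P. G. Ciarlet: The Finite Element Method for Elliptic Problems. North-Holland (1978).
6. S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye: Fast algorithms for separable linear programs. arXiv:2310.16351.
7. M. Fazel, T. K. Pong, D. Sun, P. Tseng: Hankel matrix rank minimization with applications to system identification and realization. SIAM J. Matrix Anal. Appl. 34 (2013).
8. P. Giselsson, S. Boyd: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control 62 (2017).
9. P. Grisvard: Elliptic Problems in Nonsmooth Domains. Pitman (1985).
10. N. Haaf, R. Herzog: Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678.
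11. L. I. Hedberg: Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem. Acta Math. 147 (1981).
12. M. Hintermüller, M. Ulbrich: A mesh-independence result for semismooth Newton methods. Math. Program. 101 (2004).
13. K. Kunisch, D. Walter: On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. Numer. Algebra Control Optim. 14 (2024).
14. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
15. Yu. Nesterov: Introductory Lectures on Convex Optimization. Kluwer (2004).
16. D. W. Peaceman, H. H. Rachford: The numerical solution of parabolic and elliptic differential equations. J. Soc. Indust. Appl. Math. 3 (1955).
17. A. Schindele, A. Borzì: Proximal methods for elliptic optimal control problems with sparsity cost functional. Applied Mathematics 7 (2016).
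18. X. Song, B. Chen, B. Yu: An efficient duality-based approach for PDE-constrained sparse optimization. Comput. Optim. Appl. 69 (2018).
19. X. Song, B. Yu, Y. Wang, X. Zhang: A FE-inexact heterogeneous ADMM for elliptic optimal control problems with $L^1$-control cost. arXiv:1709.01067.
20. G. Stadler: Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. Comput. Optim. Appl. 44 (2009).
21. E. M. Stein: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970).
22. X.-C. Tai: Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer. Math. 93 (2003).
23. G. Wachsmuth, D. Wachsmuth: Convergence and regularization results for optimal control problems with sparsity functional. ESAIM Control Optim. Calc. Var. 17 (2011).
24. A. J. Wathen: Realistic eigenvalue bounds for the Galerkin mass matrix. IMA J. Numer. Anal. 7 (1987).
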